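\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\textbf{On the distance between monotone and additive selection models with discrete instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a binary treatment, instrument monotonicity is equivalent to an additive selection model. I ask what remains of this equivalence when there are many unordered treatments and the instrument takes finitely many values. Monotonicity here means that each change in the instrument moves all switchers up some ranking of the treatments. I assume that the propensity scores come within $\delta$ of every point of a sub-simplex, and that local switching takes place on a fixed connected graph of uniformly responsive margins. If every block of this graph is a single edge or is 3-connected, then one additive random utility model reproduces the choices of all but a share $O(\delta)$ of the population, at every instrument value whose score lies in a slightly smaller sub-simplex. Neither smoothness nor utility maximization is assumed. The rate cannot be improved for any such graph that has a cycle. For every other connected graph, there are models that satisfy the same assumptions and whose observable distributions stay a fixed distance from all additive models as $\delta\to0$.
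\end{abstract}

\section{Introduction}

Suppose that an instrument with finitely many values shifts units among a finite set $\cX$ of unordered treatments. The potential treatments $X_i(z)$ can be restricted in two ways:
\begin{align}
X_i(z')&\geq_{zz'}X_i(z) \quad\textit{a.s.},\label{Eq:Mono}\\
X_i(z)&=\underset{x\in\cX}{\arg\max}\,\{u_x(z)+\epsilon_{ix}\}\quad\textit{a.s.}\label{Eq:Additive}
\end{align}
In the first line, $\geq_{zz'}$ is a ranking of the treatments that is common to all units but may depend on the two instrument values. This is a monotonicity restriction: it says only which way people move. The second line is the additive random utility model, or generalized Roy model, on which much of the analysis of marginal treatment effects rests. It implies the first, with treatments ranked by $u_x(z')-u_x(z)$. The goal of this paper is to measure how much more it assumes.

For two treatments it assumes nothing more \citep{vytlacil2002}. For two instrument values, \cite{miranda2026} shows that restrictions such as \eqref{Eq:Mono} are the empirical content of ruling out certain preference reversals, and derives their sharp observable implications. He presents these ordinal restrictions as a foundation that does not rely on additive separability. With many treatments and many instrument values, imposing his restriction on every pair of values gives a model that is strictly weaker than \eqref{Eq:Additive}. Whether it is weaker by much determines what a researcher gains by giving up additivity, and what a rejection of additivity says about the instrument.

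I show that the answer depends on which treatments compete with each other. Join two treatments by an edge if small changes in the instrument move units between them, and assume that these margins respond with uniform strength. Let $\delta$ be the mesh of the propensity scores in a region of the simplex. There are three results.
\begin{enumerate}
\item If every block of the graph is a single edge or is 3-connected, every monotone model is within $O(\delta)$ of an additive model. The approximation holds for individual choices, with a single additive model for all scores inside the region and away from its boundary (theorem \ref{Theorem:Upper}).
\item If the graph has a cycle, the rate $\delta$ cannot be improved (theorem \ref{Theorem:Lower}, part 1).
\item If some block is neither an edge nor 3-connected, the distance need not shrink at all, and the difference can be seen in the distribution of the observables (theorem \ref{Theorem:Lower}, part 2).
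\end{enumerate}
The criterion is not monotone in the amount of substitution. Suppose that there are at least four treatments, arranged in levels. The distance vanishes if units move by at most one level, or by at most three. It need not vanish if they move by at most two.

\medskip
\textbf{The approximation:} On each margin, monotonicity supplies a scalar index of how far the instrument favors one treatment over the other. Each index comes in its own units, and additivity says that they can be rescaled to sum to zero around every cycle. Three disjoint paths between two treatments allow an index to be defined for them even when nobody switches between them. Once all pairs among four treatments have an index, combining two indices into a third is an operation that is associative up to an error $O(\delta)$.

The main difficulty is that a discrete instrument never holds a margin exactly fixed. The classical construction of an additive scale lays many small equal steps end to end. Here it would take about $1/\delta$ steps, each with an error of order $\delta$, and would yield nothing. I replace it with a contraction that repeatedly takes roots of the operation, so that earlier errors shrink geometrically. The local scales are then joined, and the vector $\epsilon_i$ is recovered one response type at a time.

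\medskip
\textbf{Other related work:} This paper contributes to the literature on the choice-theoretic content of the monotonicity assumption of \cite{imbens1994}. \cite{vytlacil2006} treats ordered treatments. \cite{heckman2018} show that unordered monotonicity is equivalent to a separable equation for each treatment indicator. Their condition forbids simultaneous flows into and out of a treatment, which \eqref{Eq:Mono} and \eqref{Eq:Additive} both allow. \cite{navjeevan2022} study the common core of ordered and unordered monotonicity. \cite{mogstad2021} show that, for a binary treatment with several instruments, monotonicity forces units to trade off the instruments at a common rate. \cite{heckman2008} and \cite{lee2018} take a separable model as given and identify treatment effects with continuous instruments. \cite{bai2024} and \cite{kaido2025} derive sharp observable implications for classes of response type restrictions with discrete instruments. I know of no earlier bound on the distance between \eqref{Eq:Mono} and \eqref{Eq:Additive}.

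The proofs build on ideas from measurement theory. That three factors force an additive scale where two do not is due to \cite{debreu1960}. An exact, purely algebraic counterpart of the role of 3-connectivity appears in \cite{zaslavsky2012}, who shows that 3-connected biased expansion graphs come from groups. Lemma \ref{Lemma:Holder} is a version with error bounds of the theorem of \cite{holder1901}, in the spirit of \cite{hyers1941}. The lower bounds use cancellation conditions as in \cite{scott1964}. The recovery of $\epsilon_i$ adapts arguments on cyclic monotonicity from \cite{rochet1987}, \cite{saks2005} and \cite{archer2014}. None of these results is assumed in the proofs.

Section \ref{Section:Setup} introduces the model and the assumptions. Section \ref{Section:Upper} gives the approximation theorem. Section \ref{Section:Lower} shows that both its rate and its condition on the graph are sharp. Section \ref{Section:Conclusion} concludes. Proofs and examples are in the appendices.

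\section{Monotonicity and additivity: Notation and framework}\label{Section:Setup}

\subsection{The IV model with a discrete instrument}

The treatment takes values in $\cX=\{0,1,\dots,L-1\}$, with $L\geq2$. The instrument has a finite support $\cZ$ with $K$ elements. The outcome space is unrestricted. I drop the unit subscript from now on. The propensity score $P(z)$ is the vector with entries $P_x(z)=\Pb[X=x|Z=z]$, and $\|\cdot\|$ is the maximum norm.

\begin{assumption}[Instrument validity]\label{Assumption:Validity}
$X=X(Z)$ and $Y=Y(X)$ almost surely, and $Z$ is independent of the vector of all potential treatments and potential outcomes.
\end{assumption}

\begin{assumption}[Monotonicity]\label{Assumption:Mono}
For every $z,z'\in\cZ$ there is a linear order $\geq_{zz'}$ on $\cX$ such that \eqref{Eq:Mono} holds.
\end{assumption}

When two values $z,z'$ are being compared, $\Delta$ denotes the change from $z$ to $z'$. For $x\neq y$, I write $y\to x$ if $\Pb[X(z)=y,X(z')=x]>0$. Assumption \ref{Assumption:Mono} says that these arrows never form a cycle. For $L=2$ it is the no-defiers assumption. The rankings need not be known, and no relation is imposed between the rankings for different pairs.

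\subsection{Restrictions on the design and on substitution}

Fix $\rho>0$ and numbers $\underline p_x>2\rho$ whose sum is less than one. Define the nested sub-simplices
\begin{align*}
\Sigma_s=\Big\{p\in\R^{\cX}:\sum_xp_x=1,\ p_x\geq\underline p_x-s\ \text{ for all }x\Big\},\qquad \Sigma=\Sigma_0 .
\end{align*}
Let $\cZ(\Sigma_s)$ be the set of instrument values with $P(z)\in\Sigma_s$, and let $\cZ(p,r)$ be the set with $\|P(z)-p\|\leq r$. The conclusions concern $\cZ(\Sigma)$. The set $\Sigma$ can be small, so large support is not required.

\begin{assumption}[Mesh $\delta$]\label{Assumption:Mesh}
Every point of $\Sigma_{2\rho}$ is within distance $\delta$ of some $P(z)$.
\end{assumption}

This assumption involves only observables. If the $K$ scores are evenly spread, $\delta$ is of order $K^{-1/(L-1)}$. The instrument needs no other structure. Its values could be the names of judges.

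\begin{assumption}[Substitution graph]\label{Assumption:Graph}
There are a connected graph $G$ with vertex set $\cX$ and a number $\kappa$ such that the following holds for every $p\in\Sigma_\rho$.
\begin{enumerate}
\item Between two values in $\cZ(p,\rho)$, units switch only along edges of $G$.
\item For each edge $f=\{x,y\}$ there is a group of units $J_f$, which may depend on $p$, whose members take either $x$ or $y$ at every value in $\cZ(p,\rho)$. For every spanning tree $T$ of $G$ and all $z,z'\in\cZ(p,\rho)$,
\begin{align}\label{Eq:Relevance}
\|P(z')-P(z)\|\leq\kappa\Big(\max_{f\in T}\Pb\big[J_f,\ X(z)\neq X(z')\big]+\delta\Big).
\end{align}
\end{enumerate}
\end{assumption}

Part 1 is vacuous when $G$ is complete. Part 2 is a rank condition on the latent margins. It says that a change in treatment shares cannot leave a set of margins that connects all the treatments nearly unaffected. Units outside the groups $J_f$ may consider any number of treatments. Appendix \ref{Appendix:Examples} verifies the assumption for standard choice models.

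The last definition measures how well the data can tell a model apart from the additive ones.

\begin{definition}[Observable gap]
An \emph{additive model} is a specification $(X^*(\cdot),Y^*(\cdot))$ that satisfies assumption \ref{Assumption:Validity} and in which, for some $u$ and some random vector $\epsilon$, the treatment $X^*(z)$ is almost surely the unique maximizer in \eqref{Eq:Additive} for every $z\in\cZ(\Sigma)$. Here $\cZ(\Sigma)$ is defined by the true scores. The \emph{observable gap} is
\begin{align*}
\Gap=\inf\ \max_{z\in\cZ}\ \sup_{S}\ \big|\Pb[(Y,X)\in S|Z=z]-\Pb[(Y^*,X^*)\in S|Z=z]\big|,
\end{align*}
where the infimum is over additive models and the supremum is over measurable sets.
\end{definition}

\section{The 3-connected case}\label{Section:Upper}

A \emph{block} of $G$ is a maximal connected subgraph that cannot be disconnected by removing one of its vertices. Each edge and each cycle of $G$ lies in exactly one block. A graph is \emph{3-connected} if it has at least four vertices and stays connected when any two are removed. In particular, a triangle is not 3-connected.

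\begin{theorem}[Additive approximation with a discrete instrument]\label{Theorem:Upper}
Suppose that assumptions \ref{Assumption:Validity}--\ref{Assumption:Graph} hold, and that every block of $G$ is a single edge or is 3-connected. Then there are a function $u:\cZ(\Sigma)\to\R^{\cX}$ and a random vector $\epsilon$, determined by the unit's potential treatments, such that
\begin{align}\label{Eq:Main}
\Pb\Big[X(z)\neq\underset{x\in\cX}{\arg\max}\,\{u_x(z)+\epsilon_x\}\Big]\leq C\delta\qquad\text{for every }z\in\cZ(\Sigma).
\end{align}
The maximizer is almost surely unique, and $C$ depends only on $(L,\kappa,\rho)$.
\end{theorem}

The proof is in appendix \ref{Appendix:Upper}. Here I explain where the condition on the graph enters.

For an edge $\{x,y\}$, the group $J_{\{x,y\}}$ faces a binary choice, so the share of it that takes $x$ is a scalar index for that margin. Now take two treatments that are not adjacent, and three disjoint paths between them. The indices along the first path can be summarized by asking how much one edge of the third path must change to match them. The second path gives the same summary. Making any other single treatment more attractive leaves one of these two paths untouched, so it leaves the summary unchanged. The summary therefore behaves like the index of a margin.

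With an index for every pair, the comparison of treatments $1$ and $0$ can be computed from the comparisons $(1,2)$, $(2,3)$ and $(3,0)$. One can combine the first two and then the third, or start with the last two. Both orders must give the same answer up to $O(\delta)$. This is associativity, and lemma \ref{Lemma:Holder} shows that such an operation is addition up to $O(\delta)$ after a change of scale.

Because \eqref{Eq:Main} concerns individual choices, it carries over to outcomes of any kind.

\begin{corollary}[Consequences for falsification and for causal parameters]\label{Corollary:Tests}
Under the conditions of theorem \ref{Theorem:Upper}:
\begin{enumerate}
\item $\Gap\leq C\delta$.
\item If a test based on $N$ independent observations has level $\alpha$ under every additive model, it rejects with probability at most $\alpha+NC\delta$.
\item If outcomes lie in $[0,1]$, one additive model reproduces all the quantities
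\[
\mathbb{E}\big[(Y(x)-Y(y))\mathbf{1}\{X(z)=y,X(z')=x\}\big],\qquad x,y\in\cX,\quad z,z'\in\cZ(\Sigma),
\]
to within $2C\delta$.
\end{enumerate}
\end{corollary}

Part 1 can be read as an observable implication. Data that are farther than $C\delta$ from every additive model falsify assumptions \ref{Assumption:Validity}, \ref{Assumption:Mono} and \ref{Assumption:Graph} jointly, whatever the rankings $\geq_{zz'}$ may be.

\medskip
\textbf{Comparison with \cite{vytlacil2002} and \cite{miranda2026}:} With two treatments there is one margin, so there are no scales to reconcile. This is why Vytlacil's equivalence is exact and needs no condition on the design. With two instrument values there is one ranking, and any vector $\Delta u$ that is strictly increasing in that ranking represents every admissible response type. This is the setting of Miranda's preference interpretation. Theorem \ref{Theorem:Upper} concerns what happens when his ordinal restriction is imposed on many pairs at once. Each pair alone says nothing about magnitudes, but together they force a cardinal scale.

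\section{Sharpness and the falsification of additivity}\label{Section:Lower}

Additive models satisfy a restriction that involves several pairs of instrument values at once.

\begin{lemma}[Cancellation]\label{Lemma:Cancel}
Take a cycle of treatments with a fixed direction, and two non-empty sets $A^-,A^+\subset\cZ(\Sigma)$ of equal size. Suppose that for each edge of the cycle, going from $y$ to $x$, there is a bijection from $A^-$ to $A^+$ such that $y\to x$ between every value and its image. Then the model is not additive.
\end{lemma}

\begin{proof}
In an additive model, $y\to x$ implies $\Delta(u_x-u_y)>0$. So the sum of $u_x-u_y$ over $A^+$ exceeds its sum over $A^-$. Adding these inequalities around the cycle gives $0>0$.
\end{proof}

Monotonicity excludes this pattern when the same bijection is used for every edge, but not in general. The next theorem determines how large the flows in such a pattern can be.

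\begin{theorem}[Lower bounds]\label{Theorem:Lower}
Let $G$ be a connected graph that contains a cycle. There are $\Sigma$, $\rho$, $\kappa$ and $c>0$ such that the following holds for every small enough $\delta>0$.
\begin{enumerate}
\item Some model satisfies assumptions \ref{Assumption:Validity}--\ref{Assumption:Graph} with graph $G$ and has $\Gap\geq c\delta$.
\item If a block of $G$ is neither a single edge nor 3-connected, some model satisfies the same assumptions and has $\Gap\geq c$.
\end{enumerate}
In both cases the outcome is scalar and $K$ is of order $\delta^{-(L-1)}$.
\end{theorem}

The proof is in appendix \ref{Appendix:Lower}. Part 1 hides a violation of lemma \ref{Lemma:Cancel} between neighboring points of a grid. In part 2 the block is a triangle, or it can be split by removing two treatments. In the second case, the two sides can value the difference between those treatments on different nonlinear scales without ever creating a cycle of switches.

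The examples include a bounded number of instrument values outside $\Sigma_{2\rho}$. Their only role is to make the violation visible in the observables. The bounds also apply to the probability in \eqref{Eq:Main}, with or without those values. Combining the two theorems gives a complete classification.

\begin{corollary}[Classification]\label{Corollary:Class}
For a connected graph $G$, the following statements are equivalent.
\begin{enumerate}
\item Every block of $G$ is a single edge or is 3-connected.
\item For all $(\Sigma,\rho,\kappa)$, the supremum of $\Gap$ over the models that satisfy assumptions \ref{Assumption:Validity}--\ref{Assumption:Graph} with graph $G$ tends to zero as $\delta\to0$.
\item For all $(\Sigma,\rho,\kappa)$, this supremum is $O(\delta)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{Section:Conclusion}

With a discrete instrument and uniformly responsive margins, the worst-case distance between monotone and additive selection is at most proportional to the mesh of the propensity scores, or else it need not vanish. The blocks of the substitution graph decide which case applies. The results concern rates. I have not tried to make the constant $C$ small, and a fine mesh requires many instrument values when there are many treatments. Graphs that change across the region and populations with a few defiers are not covered.

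\appendix

\section{Proofs}

\subsection{Proofs for section \ref{Section:Upper}}\label{Appendix:Upper}

A \emph{constant} is a positive number that depends only on $(L,\kappa,\rho)$. The letters $C$ and $c$ denote constants whose values may change from line to line. I assume that $\delta$ is below a small constant, since otherwise \eqref{Eq:Main} holds trivially with a large $C$. The following conventions are used throughout.
\begin{itemize}
\item $\alpha\approx\beta$ means $|\alpha-\beta|\leq C\delta$.
\item $\lambda$, $\lambda'$ and $\lambda_f$ denote numbers in $[1/C,C]$. They may depend on the points being compared, and may differ at each appearance.
\item $\alpha\asymp\beta$ means $\alpha\approx\lambda\beta$. This relation is symmetric and keeps track of signs.
\item A statement holds \emph{near $p$} if it holds on $\cZ(p,r)$ for a small enough constant $r$.
\end{itemize}
These relations are chained, and $r$ is reduced, only a bounded number of times, except where the accumulated error is computed explicitly. For $p\in\Sigma_\rho$, let $z_p$ be an instrument value with $\|P(z_p)-p\|\leq\delta$.

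Three standard facts are used. A continuous map from a ball centered at $0\in\R^n$ into $\R^n$ that is odd and non-zero on the boundary has odd degree (Borsuk's theorem). Two vertices of a 3-connected graph are joined by three paths with disjoint interiors (Menger's theorem). Any two edges of a block lie on a common cycle.

\subsubsection{Indices for the margins}

\begin{lemma}\label{Lemma:Basic}
For all $z,z'\in\cZ$:
\begin{enumerate}
\item $\Pb[X(z)\neq X(z')]\leq L^2\|\Delta P\|$.
\item If $\Delta P_y\leq0$ for all $y\neq x$, then almost no unit leaves $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the treatments from $0$ to $L-1$ according to $\geq_{zz'}$. Each switcher's number rises by at least one, and the mean number rises by at most $L^2\|\Delta P\|$. This proves part 1. No unit leaves the set of treatments ranked strictly above $x$, and a unit that leaves $x$ enters this set. In part 2 the share of this set does not rise, so almost no unit enters it.
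\end{proof}

Call $w:\cZ(p,r)\to\R^{L-1}$ a \emph{chart} if $\|\Delta w\|\asymp\|\Delta P\|$. Here $p\in\Sigma_\rho$ and $r\leq\rho$ is a constant.

\begin{lemma}\label{Lemma:Chart}
If $w$ is a chart, there is a constant $c$ such that for every $t$ with $\|t-w(z_p)\|\leq c$, some $z\in\cZ(p,r)$ has $w(z)\approx t$.
\end{lemma}

\begin{proof}
Take $C$ with $\|\Delta w\|\leq C\|\Delta P\|+C\delta$, and define $\bar w_j(q)=\min_z\{w_j(z)+C\|q-P(z)\|\}$. The map $\bar w$ is continuous, and $\bar w(q)\approx w(z)$ whenever $\|q-P(z)\|\leq\delta$. By assumption \ref{Assumption:Mesh}, it follows that $\|\bar w(q')-\bar w(q)\|\asymp\|q'-q\|$ on the ball of radius $r/2$ around $p$ in the simplex.

For $s\in[0,1]$ and $h$ with zero sum, put $H_s(h)=\bar w(p+h)-\bar w(p-sh)$. When $\|h\|=r/2$, the two arguments are at least $r/2$ apart, so $\|H_s(h)\|\geq2c$ for a constant $c$. The map $H_1$ is odd. By Borsuk's theorem and homotopy invariance, $H_0$ has non-zero degree. Hence it takes every value of norm less than $2c$. Choose $q$ with $\bar w(q)=t$, and then $z$ with $\|P(z)-q\|\leq\delta$.
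\end{proof}

I refer to this lemma by saying that the coordinates of a chart \emph{can be set freely}. The value it produces satisfies $\|P(z)-p\|\leq C(\|t-w(z_p)\|+\delta)$. A bounded number of such choices therefore stays in any previously fixed neighborhood of $p$, provided the starting values are near enough to $p$.

Fix $p\in\Sigma_\rho$. For an edge $\{x,y\}$ with group $J$, define an index and a net flow:
\begin{align*}
Q_{xy}(z)&=\Pb[J,X(z)=x]-\Pb[J,X(z_p)=x],\\
\Phi_{xy}(z,z')&=\Pb[X(z)=y,X(z')=x]-\Pb[X(z)=x,X(z')=y].
\end{align*}
On $\cZ(p,\rho)$, we have $Q_{yx}=-Q_{xy}$, and $\Delta Q_{xy}$ is the net flow from $y$ to $x$ within $J$. In particular, $\Delta Q_{xy}>0$ implies $y\to x$. If $f$ is the edge directed from $y$ to $x$, I also write $Q_f$ and $\Phi_f$. Flows along an edge go only one way, so the probability in \eqref{Eq:Relevance} equals $|\Delta Q_f|$. By lemma \ref{Lemma:Basic}, the indices on any spanning tree therefore form a chart. Every forest extends to a spanning tree, so the indices on any forest can be set freely.

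\begin{lemma}\label{Lemma:Cycle}
Near $p$, every edge satisfies $\Phi_f\asymp\Delta Q_f$. Every cycle of $G$, with its edges directed along the cycle, satisfies
\begin{align}\label{Eq:Cycle}
\sum_f\lambda_f\Delta Q_f\approx0 .
\end{align}
\end{lemma}

\begin{proof}
Let $R$ be a path directed from $y$ to $x$, and let $m=\max\{0,\max_{f\in R}\Delta Q_f\}$. I first show that
\begin{align}\label{Eq:Master}
\Pb[X(z)=y,X(z')=x]\leq C(m+\delta).
\end{align}
Extend $R$ to a spanning tree. Choose $z''$ by lemma \ref{Lemma:Chart}, with target $Q_f(z')-m-M\delta$ on $R$ and target $Q_f(z')$ on the rest of the tree. If the constant $M$ is large, then $Q_f(z'')<Q_f(z)$ for every $f\in R$. So from $z$ to $z''$ units move backwards along every edge of $R$, and $y$ is ranked above $x$. A unit with $X(z)=y$ and $X(z')=x$ must then have $X(z'')\neq X(z')$. Since $\|P(z'')-P(z')\|\leq C(m+\delta)$, lemma \ref{Lemma:Basic} gives \eqref{Eq:Master}.

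For the first claim, direct $f$ so that $\Phi_f\geq0$, and take $R=f$. Then $0\leq\Delta Q_f\leq\Phi_f\leq C(\Delta Q_f+\delta)$.

For the second, let $S^+$ and $S^-$ be the sums of the positive and negative parts of $\Delta Q_f$ on the cycle. Apply \eqref{Eq:Master} to each edge, with $R$ the rest of the cycle traversed backwards. This gives $S^+\leq C(S^-+\delta)$. Reversing the cycle gives $S^-\leq C(S^++\delta)$. Hence $S^+\approx\lambda S^-$, which is \eqref{Eq:Cycle}.
\end{proof}

\begin{lemma}\label{Lemma:Triangle}
Let $B$ be a 3-connected block. Near $p$, indices $Q_{xy}=-Q_{yx}$ with $Q_{xy}(z_p)\approx0$ can be defined for the non-adjacent pairs in $B$ so that, for all distinct $x,y,w\in B$,
\begin{align}\label{Eq:Triangle}
\Delta Q_{xy}\approx\lambda\Delta Q_{xw}+\lambda'\Delta Q_{wy}.
\end{align}
For each $w\in B$, the indices $(Q_{xw})_{x\in B\setminus\{w\}}$ form part of a chart.
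\end{lemma}

\begin{proof}
\textbf{Shifts.} Say that a move from $z$ to $z'$ \emph{shifts $v\in B$ by $s$} if $\Delta Q_f\approx0$ for each edge of $B$ that does not contain $v$, and $\Delta Q_{vw}\asymp s$ for each neighbor $w$ of $v$ in $B$. Given such a neighbor $w$ and a small $s$, there is a shift with $\Delta Q_{vw}\approx s$. To find it, add the edge $\{v,w\}$ to a spanning tree of $B\setminus\{v\}$, change $Q_{vw}$ by $s$, and hold the other tree indices fixed. Each remaining edge of $B$ closes a cycle with this tree, and \eqref{Eq:Cycle} gives the required change on it.

\textbf{New indices.} Let $x,y\in B$ be non-adjacent. Take paths $R_1,R_2,R_3$ from $y$ to $x$ with disjoint interiors, and let $f_j$ be the last edge of $R_j$. The edges of the three paths other than $f_2$ and $f_3$ form a tree. For each $z$, choose $\pi(z)$ so that, up to $O(\delta)$, its indices equal those of $z$ on $R_1$ and on $R_2\setminus f_2$, and equal zero on $R_3\setminus f_3$. By \eqref{Eq:Cycle} on $R_1\cup R_2$, the values $z$ and $\pi(z)$ also agree on $f_2$ up to $O(\delta)$.

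Define $Q_{xy}(z)=Q_{f_3}(\pi(z))$. Comparing $\pi(z)$ with $\pi(z')$ on the cycle $R_j\cup R_3$ gives
\begin{align}\label{Eq:Paths}
\Delta Q_{xy}\approx\sum_{f\in R_j}\lambda_f\Delta Q_f,\qquad j=1,2.
\end{align}
A vertex other than $x$ and $y$ misses $R_1$ or $R_2$, so shifting it gives $\Delta Q_{xy}\approx0$. Shifting $x$ by $s$ gives $\Delta Q_{xy}\asymp s$, and shifting $y$ by $s$ gives $\Delta Q_{xy}\asymp-s$. These three properties hold for adjacent pairs by definition.

\textbf{Proof of \eqref{Eq:Triangle}.} Take a spanning tree of $B$ with root $w$, and list the other vertices so that parents precede children. Starting from $z$, shift each vertex $v$ in turn, by the amount $s_v$ that brings the index on the edge to its parent to its value at $z'$. Later shifts do not involve either end of that edge. The final value agrees with $z'$ up to $O(\delta)$ on the tree, and so on all pairs in $B$, by \eqref{Eq:Cycle} and \eqref{Eq:Paths}. Adding up the shifts gives
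\[
\Delta Q_{xy}\approx\lambda s_x-\lambda's_y,\qquad\Delta Q_{xw}\asymp s_x,\qquad\Delta Q_{wy}\asymp-s_y .
\]
This proves \eqref{Eq:Triangle}. Finally, take the chart given by a spanning tree of $G$, and replace its indices in $B$ by $(Q_{xw})_{x\neq w}$. By \eqref{Eq:Paths} and \eqref{Eq:Triangle}, the result is again a chart.
\end{proof}

\subsubsection{Construction of the additive scale}

\begin{lemma}\label{Lemma:Holder}
Let $\circ:[-c,c]^2\to\R$ satisfy
\[
a\circ0\approx0\circ a\approx a,\qquad a'\circ b'-a\circ b\approx\lambda(a'-a)+\lambda'(b'-b),\qquad(a\circ b)\circ d\approx a\circ(b\circ d),
\]
whenever the terms are defined. There are a constant $\omega\leq c$, depending only on the constants in these hypotheses, and an increasing homeomorphism $\phi:[0,1]\to[0,\omega]$, such that
\[
\phi(s+t)\approx\phi(s)\circ\phi(t)\quad\text{for }s+t\leq1,\qquad\qquad\phi(s')-\phi(s)\asymp s'-s .
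\]
\end{lemma}

\begin{proof}
\textbf{Preparation.} Restrict the operation to a grid of mesh $M\delta$ in the positive quadrant. Set $a\circ0=0\circ a=a$ on the axes, and interpolate bilinearly. This changes the operation by $O(\delta)$, so it remains associative up to $O(\delta)$. If the constant $M$ is large, the new operation is continuous on $[0,c/2]^2$, has $0$ as an exact identity, and has slopes in $[1/\Lambda,\Lambda]$ in each argument, for a constant $\Lambda\geq1$.

Fix an integer $n\geq4\Lambda^3$. Then choose $\omega$ so small that every product of at most $2n+2$ numbers in $[0,\omega]$ is below $c/4$. Such a product changes by $O(\delta)$ when its brackets are moved. Write $a^0=0$ and $a^{k+1}=a\circ a^k$. The map $a\mapsto a^n$ is continuous and strictly increasing, and $a^n\geq a$. So each $b\in[0,\omega]$ has a unique $n$-th root, which lies in $[0,b]$.

Consider one factor of a product, and group the factors to its left and to its right. This shows that changing the factor by $h$ changes the product by $\mu h+O(\delta)$, with $\mu\in[\Lambda^{-2},\Lambda^2]$. The range of $\mu$ does not depend on the number of factors. Replacing $n$ factors one at a time gives
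\begin{align}\label{Eq:Root}
|a'-a|\leq\frac{\Lambda^2}{n}\,|(a')^n-a^n|+C\delta,\qquad a,a'\in[0,\omega].
\end{align}

\textbf{Commutativity.} Fix $b\in[0,\omega]$. For $a\in[0,b]$, let $e(a)=a\circ b-b\circ a$, and let $m=\max_a|e(a)|$. Moving $b$ past one factor at a time gives
\[
e(a^k)\approx k\mu\,e(a)\quad(k\leq n),\qquad\qquad|e(a\circ a')|\leq\Lambda|e(a)|+\Lambda|e(a')|+C\delta,
\]
again with $\mu\in[\Lambda^{-2},\Lambda^2]$. Let $r$ be the $n$-th root of $b$. Since $e(b)=0$, we get $e(r)\approx0$, and so $e(r^k)\approx0$ for $k\leq n$. If $a\leq r$, then $a^n\leq b$, so $|e(a)|\leq\Lambda^2m/n+C\delta$. Every point of $[0,b]$ has the form $a\circ r^k$ with $a\leq r$ and $k<n$. Hence $m\leq\Lambda^3m/n+C\delta$, which gives $m\approx0$. The factors in the products above can therefore also be reordered at a cost of $O(\delta)$.

\textbf{Contraction.} For a function $\phi:[0,1]\to[0,\omega]$, define its defect as
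\[
D(\phi)=\sup\big\{|\phi(s)\circ\phi(t)-\phi(s')\circ\phi(t')|:s+t=s'+t'\big\}.
\]
Let $\phi$ be an increasing homeomorphism onto $[0,\omega]$. Let $\psi(s)$ be the $n$-th root of $\phi(s)$, and now let $r=\psi(1)$. By commutativity, $(\psi(s)\circ\psi(t))^n\approx\phi(s)\circ\phi(t)$. So \eqref{Eq:Root} gives $D(\psi)\leq\Lambda^2D(\phi)/n+C\delta$. Define
\[
\tilde\phi\Big(\frac{k+s}{n}\Big)=\psi(s)\circ r^k,\qquad k=0,\dots,n-1,\quad s\in[0,1].
\]
The pieces agree at their endpoints, so $\tilde\phi$ is again an increasing homeomorphism onto $[0,\omega]$. Moreover,
\[
\tilde\phi\Big(\frac{k+s}{n}\Big)\circ\tilde\phi\Big(\frac{l+t}{n}\Big)\approx\big(\psi(s)\circ\psi(t)\big)\circ r^{k+l}.
\]
Write $k+l+s+t=j+\sigma$, with $j$ an integer and $\sigma\in[0,1)$. Compare the pair $(s,t)$ with $(s+t,0)$ if $s+t<1$, and with $(s+t-1,1)$ otherwise. This shows that the right-hand side is within $\Lambda D(\psi)+C\delta$ of $\psi(\sigma)\circ r^j$, which depends only on the sum of the two arguments. Hence
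\[
D(\tilde\phi)\leq2\Lambda D(\psi)+C\delta\leq\tfrac12D(\phi)+C\delta,
\]
with $C$ independent of $\phi$. Start from the linear function and iterate. After $k$ rounds the defect is at most $2^{-k}c+2C\delta$. So finitely many rounds give a function $\phi$ with $D(\phi)\approx0$. Taking $t'=0$ proves the first claim.

\textbf{Slopes.} The first claim implies $\phi(s+h)-\phi(s)\asymp\phi(h)$. Average this relation over the $k$ consecutive intervals of length $h=1/k$. The increments sum to $\omega$, and the average of the errors is $O(\delta)$, so $\phi(1/k)\asymp1/k$ uniformly in $k$. Since $\phi$ is increasing, $\phi(h)\asymp h$ for all $h$. This proves the second claim.
\end{proof}

\begin{lemma}\label{Lemma:Local}
Let $B$ be a 3-connected block, with four of its vertices labeled $0,1,2,3$. Near each $p\in\Sigma_\rho$ there are functions $(u^p_x)_{x\in B}$ with values in $[0,1]$ and $u^p_0=0$, such that $\Delta(u^p_x-u^p_y)\asymp\Phi_{xy}$ for every edge of $B$.
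\end{lemma}

\begin{proof}
In this proof $x,y,w$ denote distinct vertices of $B\setminus\{0\}$.

\textbf{Common units.} Given $z$, choose $z^{[x]}$ with $Q_{x0}(z^{[x]})\approx Q_{x0}(z)$ and $Q_{yx}(z^{[x]})\approx0$ for all $y$. Put $t_x(z)=Q_{10}(z^{[x]})$. By \eqref{Eq:Triangle}, $\Delta t_x\asymp\Delta Q_{x0}$, so the $t_x$ can be set freely.

If $t_x(z)\approx t_y(z)$, then \eqref{Eq:Triangle} shows that $z^{[x]}$ and $z^{[y]}$ agree on all pairs in $B$ up to $O(\delta)$. Then $z$ and $z^{[x]}$ agree on $Q_{x0}$ and $Q_{y0}$, so $Q_{xy}(z)\approx0$. Using \eqref{Eq:Triangle} once more, there are functions $g_{xy}$ on a square around the origin such that
\begin{align}\label{Eq:g}
Q_{xy}\approx g_{xy}(t_x,t_y),\qquad g_{xy}(a,a)\approx0,\qquad g_{xy}(a',b')-g_{xy}(a,b)\approx\lambda(a'-a)-\lambda'(b'-b).
\end{align}
These properties are unaffected if the same small number is added to every $t_x$. I add $\omega/2$, where $\omega$ is the constant that lemma \ref{Lemma:Holder} supplies below. The constants on which $\omega$ depends are the same for all small translations, so this is not circular.

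\textbf{Common level sets.} Suppose that $g_{xy}(a,b)\approx g_{xy}(a',b')$. Compare two instrument values at which $(t_x,t_y,t_w)$ is approximately $(a,b,b)$ and $(a',b',b')$. Both $\Delta Q_{xy}$ and $\Delta Q_{yw}$ are $O(\delta)$, so $g_{xw}(a,b)\approx g_{xw}(a',b')$ by \eqref{Eq:Triangle}. Setting $t_w\approx t_x$ instead replaces the first subscript by $w$. At most three replacements lead from any ordered pair to any other. So the relation holds for every ordered pair.

\textbf{The operation.} For small $a$ and $b$, \eqref{Eq:g} allows us to choose a number $a\circ b$ with $g_{12}(a\circ b,b)\approx g_{12}(a,0)$. By the previous step,
\begin{align}\label{Eq:Circ}
g_{xy}(a\circ b,b)\approx g_{xy}(a,0)\qquad\text{for all }x,y.
\end{align}
The first two hypotheses of lemma \ref{Lemma:Holder} follow from \eqref{Eq:g}. For the third, compare instrument values at which $(t_1,t_2,t_3)$ is approximately
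\[
\big(a\circ(b\circ d),\ b\circ d,\ d\big)\qquad\text{and}\qquad\big(a\circ b,\ b,\ 0\big).
\]
By \eqref{Eq:Circ} they agree on $Q_{12}$ and $Q_{23}$ up to $O(\delta)$, and hence on $Q_{13}$. Thus
\[
g_{13}\big(a\circ(b\circ d),d\big)\approx g_{13}(a\circ b,0)\approx g_{13}\big((a\circ b)\circ d,d\big),
\]
and associativity follows from \eqref{Eq:g}.

\textbf{The scale.} Let $\phi$ be given by lemma \ref{Lemma:Holder}. Near $p$, every $t_x$ lies in $[0,\omega]$. Put $u^p_x=\phi^{-1}(t_x)$, so that $\Delta u^p_x\asymp\Delta Q_{x0}$. Let $s=u^p_x-u^p_y$, with positive and negative parts $s^+$ and $s^-$. If $s\geq0$, then $t_x\approx\phi(s)\circ t_y$, and if $s\leq0$, then $t_y\approx\phi(-s)\circ t_x$. In both cases \eqref{Eq:Circ} gives $Q_{xy}\approx g_{xy}(\phi(s^+),\phi(s^-))$. By \eqref{Eq:g}, $\Delta Q_{xy}\asymp\Delta s$. Lemma \ref{Lemma:Cycle} completes the proof.
\end{proof}

\subsubsection{Joining the local scales}

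Consider maps $w\mapsto aw+b$ of $\R^k$, with $a>0$ a scalar. Call such a map \emph{bounded} if $a$, $1/a$ and $\|b\|$ are at most a constant. Between two such maps, $\approx$ refers to their coefficients.

\begin{lemma}\label{Lemma:Glue}
Let $\Omega$ be a convex subset of the simplex and let $r$ be a constant. Suppose that bounded maps $h_{pq}$ are given for $p,q\in\Omega$ with $\|p-q\|\leq r$, and that $h_{pq}h_{qs}\approx h_{ps}$ whenever all three are defined. Then there are bounded maps $H_p$ such that $H_ph_{pq}\approx H_q$ for $\|p-q\|\leq r/2$. If the $h_{pq}$ are translations, so are the $H_p$.
\end{lemma}

\begin{proof}
Fix $o\in\Omega$ and $m=\lceil2/r\rceil$. Put $p_j=o+(j/m)(p-o)$ and $H_p=h_{p_0p_1}\cdots h_{p_{m-1}p_m}$. If $\|p-q\|\leq r/2$, then
\[
h_{p_jp_{j+1}}h_{p_{j+1}q_{j+1}}\approx h_{p_jq_{j+1}}\approx h_{p_jq_j}h_{q_jq_{j+1}}.
\]
Using this $m$ times gives $H_ph_{pq}\approx h_{oo}H_q$. The map $h_{oo}$ is the identity up to $O(\delta)$, because $h_{oo}h_{oo}\approx h_{oo}$.
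\end{proof}

\begin{proposition}\label{Proposition:Index}
Under the conditions of theorem \ref{Theorem:Upper}, there are constants $r,A$ and a function $u:\cZ(\Sigma_\rho)\to\R^{\cX}$, with $u_0=0$ and $\|u\|\leq C$, such that whenever $\|\Delta P\|\leq r$:
\begin{enumerate}
\item If $y\to x$, then $\Delta u_x\geq\Delta u_y-A\delta$.
\item If $\{x,y\}$ is an edge and $\Delta u_x>\Delta u_y+A\delta$, then $y\to x$.
\end{enumerate}
Moreover, $(u_x)_{x\neq0}$ is a chart near every $p\in\Sigma_{3\rho/4}$.
\end{proposition}

\begin{proof}
Fix a 3-connected block $B$. I first show that, for nearby $p$ and $q$, there is a bounded map $h_{pq}$ with $u^p\approx h_{pq}u^q$ near $p$. The map acts on the coordinates other than the base vertex of $B$.

For a directed edge $f$ of $B$, let $d_f$ and $\tilde d_f$ be the differences of $u^q$ and $u^p$ along $f$, centered at $z_p$. Since $\Delta\tilde d_f\asymp\Phi_f\asymp\Delta d_f$, we can write $\tilde d_f\approx\psi_f(d_f)$ with $\psi_f(s)\asymp s$. The $d_f$ on a forest can be set freely, because $\Delta d_f\asymp\Delta Q_f$.

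Take two edges $f_1,f_2$ of $B$, a cycle through both, and a third edge $f_3$ of that cycle. Direct all edges along the cycle. Set $d_{f_1}\approx s$ and $d_{f_2}\approx t$, and set $d_f\approx0$ on the rest of the cycle except $f_3$. Both $d$ and $\tilde d$ sum to zero around the cycle, so
\[
\psi_{f_1}(s)+\psi_{f_2}(t)\approx\chi(s+t),\qquad\text{where }\chi(s)=-\psi_{f_3}(-s).
\]
Hence $\psi_{f_1}\approx\psi_{f_2}\approx\chi$, and $\chi(s)+\chi(t)\approx\chi(s+t)$ for $|s|,|t|\leq c$.

Let $a=\chi(c)/c$, let $\chi_0(s)=\chi(s)-as$, and let $m=\sup_{[0,c]}|\chi_0|$. For $s\in[0,c]$ we have $2\chi_0(s)\approx\chi_0(2s)$, and $\chi_0(2s)\approx\chi_0(2s-c)$ if $2s>c$. So $2m\leq m+C\delta$, that is, $m\approx0$. Also $\chi_0(-s)\approx-\chi_0(s)$. Thus $\psi_f(s)\approx as$ for small $s$, with one slope $a\in[1/C,C]$ for all edges of $B$. Since $B$ is connected, this gives $h_{pq}$.

For nearby $p,q,s$, the maps $h_{pq}h_{qs}$ and $h_{ps}$ both send $u^s$ to $u^p$ near $p$, up to $O(\delta)$. By lemma \ref{Lemma:Chart}, the values of $u^s$ there fill a ball of constant radius up to $O(\delta)$. So $h_{pq}h_{qs}\approx h_{ps}$. Apply lemma \ref{Lemma:Glue} with $\Omega=\Sigma_\rho$, and define $u^B(z)=H_{P(z)}u^{P(z)}(z)$. Then $u^B\approx H_pu^p$ near each $p$. Consequently,
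\begin{align}\label{Eq:Index}
\Delta(u^B_x-u^B_y)\asymp\Phi_{xy}\qquad\text{for every edge of $B$, whenever }\|\Delta P\|\leq r.
\end{align}

If instead $B$ is a single edge $\{x,y\}$, removing that edge splits $G$ in two. Let $u^B_x-u^B_y$ be the total share of the treatments on the side of $x$. Its change equals $\Phi_{xy}$ by part 1 of assumption \ref{Assumption:Graph}, so \eqref{Eq:Index} holds again.

Every cycle lies in one block. Hence there is a unique $u$ with $u_0=0$ that has the differences of $u^B$ on each block $B$. If $y\to x$ between nearby values, then $\{x,y\}$ is an edge and $\Phi_{xy}>0$. Claims 1 and 2 now follow from \eqref{Eq:Index}. The last claim follows from \eqref{Eq:Index} and lemma \ref{Lemma:Cycle}, applied on a spanning tree.
\end{proof}

\subsubsection{Recovering the unobserved utilities}

\begin{proof}[\textbf{Proof of theorem \ref{Theorem:Upper}}]
Let $u$ be given by proposition \ref{Proposition:Index}. Fix a response type $\tau:\cZ\to\cX$ that has positive probability. No constant below depends on $\tau$.

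\textbf{Step 1: A local indirect utility.} Let $p\in\Sigma_{3\rho/4}$. Take $z_1,\dots,z_k$ near $p$ at which the choices $x_j=\tau(z_j)$ are distinct, so that $k\leq L$. With subscripts read cyclically, I claim that
\begin{align}\label{Eq:CM}
S:=\sum_j\big[u_{x_j}(z_{j+1})-u_{x_j}(z_j)\big]\leq C\delta .
\end{align}
Choose numbers $s_j$ with $u_{x_j}(z_{j+1})+s_{j+1}-u_{x_j}(z_j)-s_j=S/k$ for every $j$. Define $m_x=\max_j\{u_x(z_j)+s_j\}$. Each difference $m_x-m_0$ lies between the smallest and the largest of the $u_x(z_j)$. So lemma \ref{Lemma:Chart} gives $z$ with $u_x(z)\approx m_x-m_0$ for all $x$.

Let $w=\tau(z)$, and pick $j$ with $m_w=u_w(z_j)+s_j$. By construction, $m_{x_j}\geq u_{x_j}(z_j)+s_j+S/k$. If $w=x_j$, this gives $S\leq0$. Otherwise $w\to x_j$ from $z$ to $z_j$, while $\Delta u_{x_j}-\Delta u_w\leq-S/k+C\delta$. Part 1 of proposition \ref{Proposition:Index} then gives \eqref{Eq:CM}.

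For distinct treatments $x,y$ that $\tau$ takes near $p$, give the arc from $x$ to $y$ the length
\[
\ell(x,y)=\min\{u_x(z)-u_y(z):z\text{ near }p,\ \tau(z)=x\}+C\delta .
\]
By \eqref{Eq:CM}, no cycle has negative length. Shortest distances from a fixed treatment therefore give numbers $\epsilon^p_x$, bounded by a constant, with $\epsilon^p_y-\epsilon^p_x\leq\ell(x,y)$. Put $v^p(z)=u_{\tau(z)}(z)+\epsilon^p_{\tau(z)}$. Near $p$, the function $v=v^p$ satisfies
\begin{align}\label{Eq:Envelope}
\Delta u_{\tau(z)}-C\delta\leq\Delta v\leq\Delta u_{\tau(z')}+C\delta .
\end{align}

\textbf{Step 2: Joining the indirect utilities.} For nearby $p$ and $q$, the difference $v^p-v^q$ depends only on $\tau(z)$, so it takes at most $L$ values. By \eqref{Eq:Envelope}, it changes by $O(\delta)$ between instrument values whose scores are within $3\delta$ of each other. By assumption \ref{Assumption:Mesh}, any two values near $p$ are linked by a chain of such steps. The at most $L$ numbers visited along the chain have no gap larger than $C\delta$, so their range is at most $LC\delta$.

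Thus $v^p\approx h_{pq}v^q$ near $p$ for a bounded translation $h_{pq}$, and $h_{pq}h_{qs}\approx h_{ps}$. Lemma \ref{Lemma:Glue} gives a function $v(z)=H_{P(z)}v^{P(z)}(z)$ on $\cZ(\Sigma_{3\rho/4})$ that satisfies \eqref{Eq:Envelope} whenever $\|\Delta P\|$ is below a constant.

\textbf{Step 3: Definition of $\epsilon$.} Let $q^x$ be the vertex of $\Sigma_{\rho/2}$ with $q^x_y=\underline p_y-\rho/2$ for all $y\neq x$. Let $\bar z^x$ have a score within $\delta$ of $q^x$, and define
\[
\epsilon_x=v(\bar z^x)-u_x(\bar z^x).
\]
Take $z\in\cZ(\Sigma_{\rho/4})$. Divide the segment from $P(z)$ to $q^x$ into $m$ equal parts, where $m$ is a large constant. Choose instrument values $z=z_0,z_1,\dots,z_m=\bar z^x$ with scores within $\delta$ of the division points. At each step, $\Delta P_y\leq-\rho/(4m)+2\delta<0$ for every $y\neq x$.

At each step we also have $\Delta u_x\geq\max_y\Delta u_y-LA\delta$. Otherwise the sorted values of $\Delta u$ have a gap larger than $A\delta$ above $\Delta u_x$. Consider the set of treatments above this gap. By proposition \ref{Proposition:Index}, no unit leaves it, and some units enter it because $G$ is connected. Its share would then rise, although it does not contain $x$.

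The upper bound in \eqref{Eq:Envelope} now shows that $v-u_x$ rises by at most $C\delta$ at each step. Hence $u_x(z)+\epsilon_x\leq v(z)+C\delta$. If $\tau(z)=x$, then $\tau$ takes $x$ along the whole chain, by part 2 of lemma \ref{Lemma:Basic}. In that case \eqref{Eq:Envelope} gives $u_x(z)+\epsilon_x\approx v(z)$. So there is a constant $C_1$ such that
\begin{align}\label{Eq:NearOpt}
u_{\tau(z)}(z)+\epsilon_{\tau(z)}\geq\max_x\{u_x(z)+\epsilon_x\}-C_1\delta\qquad\text{for all }z\in\cZ(\Sigma_{\rho/4}).
\end{align}

\textbf{Step 4: From near optimality to agreement.} Carry out steps 1--3 for every type with positive probability. Fix $z\in\cZ(\Sigma)$. For each $y$, use lemma \ref{Lemma:Chart} to find $z^{(y)}$ at which $u_y-u_x$ exceeds its value at $z$ by more than $C_1\delta$, for every $x\neq y$. It can be chosen with $\|P(z^{(y)})-P(z)\|\leq C\delta$, and it does not depend on the type.

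If $y$ is a maximizer for $\tau$ at $z$, then \eqref{Eq:NearOpt} forces $\tau(z^{(y)})=y$. By lemma \ref{Lemma:Basic}, the probability that some maximizer differs from $X(z)$ is therefore at most
\[
\sum_y\Pb\big[X(z^{(y)})\neq X(z)\big]\leq C\delta .
\]
There are finitely many types and instrument values. So a small generic perturbation of $\epsilon$ removes all ties without creating new maximizers.
\end{proof}

\begin{proof}[\textbf{Proof of corollary \ref{Corollary:Tests}}]
Let $X^*(z)$ be the maximizer in \eqref{Eq:Main} for $z\in\cZ(\Sigma)$, and let $X^*(z)=X(z)$ otherwise. Keep the same instrument and potential outcomes. This model satisfies assumption \ref{Assumption:Validity}, because $\epsilon$ is a function of the potential treatments. Given any value of $Z$, the two models produce the same observation with probability at least $1-C\delta$. This proves part 1. Parts 2 and 3 follow from a union bound, over the $N$ observations and over the two instrument values respectively.
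\end{proof}

\subsection{Proofs for section \ref{Section:Lower}}\label{Appendix:Lower}

\begin{proof}[\textbf{Proof of theorem \ref{Theorem:Lower}}]
In this proof, constants depend only on $G$. Let $E$ be its set of edges.

\textbf{The population.} For $a\in\R^{\cX}$ with $a_0=0$ and $\|a\|\leq1$, and for each edge $\{x,y\}$, put
\[
d_{xy}(a)=a_x-a_y,\qquad q_{xy}(a)=d_{xy}(a)+\theta_{xy}(a).
\]
The perturbation $\theta_{xy}=-\theta_{yx}$ is specified below. It vanishes at $a=0$ and is $2\eta$-Lipschitz, where $\eta<1/2$ is a small constant.

Give each edge a direction. A unit is a pair $(f,s)$, drawn uniformly from $E\times[-3,3]$. If $f$ goes from $y$ to $x$, the unit takes $x$ when $s<q_{xy}(a)$, and takes $y$ otherwise. Between two values of $a$, the mass that moves from $y$ to a neighbor $x$ is $(\Delta q_{xy})^+/(6|E|)$. The shares are
\[
P_x(a)=\frac{1}{6|E|}\sum_{y:\{x,y\}\in E}\big(3+q_{xy}(a)\big).
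\]
When $\theta=0$, this is an invertible affine map into the hyperplane of the simplex, because $G$ is connected. For small $\eta$, the contraction mapping theorem shows that the image of $\{\|a\|\leq1/2\}$ contains a ball of constant radius around $P(0)$. Choose $\Sigma$ and $\rho$ so that $P(0)$ is interior to $\Sigma$, and so that $\Sigma_{2\rho}$ lies in this ball and in the interior of the simplex.

Let the instrument values be the points $a$ whose coordinates are multiples of $\gamma$, where $\gamma$ is a small constant times $\delta$. Then assumption \ref{Assumption:Mesh} holds. For any spanning tree $T$,
\[
\max_{f\in T}|\Delta q_f|\geq(1/L-2\eta)\|\Delta a\|.
\]
So assumption \ref{Assumption:Graph} holds, with $J_f$ the units attached to $f$ and with a constant $\kappa$.

In each case below I choose a directed cycle $\mathcal{O}$, a multiple $h$ of $\gamma$, and sets $A^\pm$ of instrument values of norm $O(h)$, with the following properties:
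\begin{enumerate}
\item[(a)] For each $f\in\mathcal{O}$, the function $d_f$ takes the same values, with multiplicities, on $A^-$ and on $A^+$.
\item[(b)] For each $f\in\mathcal{O}$, we have $\theta_f=0$ on $A^-$ and $\theta_f\geq\eta h/L$ on $A^+$.
\item[(c)] No pair of instrument values has $\Delta q_f>0$ on every edge of a directed cycle.
\end{enumerate}
Property (c) is assumption \ref{Assumption:Mono}. When $h$ is below a small constant, $A^\pm\subset\cZ(\Sigma)$.

\textbf{Any cycle.} Take a cycle $\mathcal{O}$ and let $h=\gamma$. Let $D(a)$ be the vector of the $d_f(a)$ along $\mathcal{O}$. It can be any vector of multiples of $\gamma$ that is small and sums to zero. Let $A^+$ consist of three points at which $D$ lists the three even permutations of $(-h,0,h)$, followed by zeros. Define $A^-$ in the same way with the odd permutations. Set $\theta_f=0$ off $\mathcal{O}$, and
\[
\theta_f(a)=\eta\Big(h-\min_{a'\in A^+}\|D(a)-D(a')\|\Big)^+\qquad\text{for }f\in\mathcal{O}.
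\]
Properties (a) and (b) are immediate. Suppose that $\Delta q_f>0$ around some directed cycle. Then $\Delta d_f>-\gamma$ on its edges. These changes are multiples of $\gamma$ and sum to zero, so they all vanish. Each edge of the cycle must then have $\Delta\theta_f\neq0$, so the cycle is $\mathcal{O}$ or its reverse. But then $\Delta D=0$ and so $\Delta\theta=0$, a contradiction. This proves (c).

\textbf{A block that is a triangle.} Use the same construction with $\mathcal{O}$ the triangle, but take $h\in[h_0/2,h_0]$ for a small constant $h_0$. All other cycles lie in other blocks, where $\theta=0$. The vector $\Delta D$ has three entries that sum to zero. So one is at most $-\|\Delta D\|/2$ and one is at least $\|\Delta D\|/2$. Since $|\Delta\theta_f|\leq\eta\|\Delta D\|$, property (c) holds in both directions around the triangle.

\textbf{A larger block that is not 3-connected.} Removing some two vertices $\alpha,\beta$ disconnects the block. Let $E_1$ be the edges of the block that meet one of the resulting components, and let $E_2$ be its other edges. Each component is adjacent to both $\alpha$ and $\beta$, since no single vertex disconnects a block. So there are a path $R_1\subset E_1$ from $\beta$ to $\alpha$ and a path $R_2\subset E_2$ from $\alpha$ to $\beta$, each with at least two edges. Let $\mathcal{O}$ be their union.

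Choose $w\in[0,1]^{\cX}$ with $w_\beta=0$ and $w_\alpha=1$, changing in equal steps along each path. Write $t=a_\alpha-a_\beta$, and set
\[
\theta_{xy}=\eta|t|(w_x-w_y)\ \text{ on }E_1,\qquad\theta_{xy}=-\eta|t|(w_x-w_y)\ \text{ on }E_2,\qquad\theta_{xy}=0\ \text{ elsewhere}.
\]
The $q_f$ sum to zero around any cycle that lies within $E_1$, within $E_2$, or in another block. Any other cycle consists of a path between $\beta$ and $\alpha$ in $E_1$ and another in $E_2$. Summed from $\beta$ to $\alpha$, the $q_f$ give $t+\eta|t|$ on the first path and $t-\eta|t|$ on the second. Both are increasing in $t$, so they cannot change in opposite directions. This proves (c).

Take $h\in[h_0/2,h_0]$ again, and select two edges of $R_1$ followed by two edges of $R_2$. Let $d$ equal $\pm(h,h,-h,-h)$ on these edges at the two points of $A^+$, and $\pm(h,-h,h,-h)$ at the two points of $A^-$. Let $d$ vanish on the rest of $\mathcal{O}$. Then $|t|=2h$ on $A^+$ and $t=0$ on $A^-$, so (a) and (b) hold.

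\textbf{The observables.} Let every potential outcome of the unit $(f,s)$ be $(f,s)$ itself, coded as a real number. Add the following instrument values. For each treatment $w$, everyone takes $w$ at the value $z^w$. For each $w\neq x$, fix a ranking with $w$ first and $x$ second. At the value $z^{wx}$, each unit takes the higher-ranked end of its edge.

A move to $z^w$ sends all switchers to $w$. A move to $z^{wx}$ from any value not of the form $z^{w'}$ sends all switchers up the fixed ranking. So assumption \ref{Assumption:Mono} still holds. Each new value gives some treatment a share of zero, so assumption \ref{Assumption:Graph} is unaffected. Draw $Z$ independently of the unit.

Let $S_x(z)$ be the set of units that take $x$ at $z$. Suppose that an additive model $(X^*,Y^*)$ is within $\xi$ of the observed distribution at every instrument value. I claim that
\begin{align}\label{Eq:Reveal}
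\text{the events }\{X^*(z)=x\}\text{ and }\{Y^*(x)\in S_x(z)\}\text{ differ by probability at most }3\xi .
\end{align}
The data at $z^x$ show that the second event has probability at most $P_x(z)+\xi$. The data at $z$ show that both events occur with probability at least $P_x(z)-\xi$, and that the first occurs without the second with probability at most $\xi$. This proves \eqref{Eq:Reveal}.

Fix an edge $f\in\mathcal{O}$ going from $y$ to $x$. By (a), match $A^-$ with $A^+$ so that $d_f$ is preserved, and let $(z,z')$ be a matched pair. By (b), the set $S$ of units attached to $f$ that move from $y$ to $x$ has mass at least $ch$. So $\Pb[Y^*(x)\in S]\geq ch-\xi$. Discard the exceptional events in \eqref{Eq:Reveal} for all treatments at $z$, at $z'$ and at the values $z^{wx}$. Their total probability is at most $C\xi$.

On what remains, $Y^*(x)\in S$ implies $X^*(z')=x$ and $X^*(z)\neq x$. Suppose that $X^*(z)=w\notin\{x,y\}$. Then $Y^*(w)\in S_w(z)\subset S_w(z^{wx})$, while $Y^*(x)\in S\subset S_x(z^{wx})$. The unit would take both $w$ and $x$ at $z^{wx}$, which is impossible. Hence
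\[
\Pb[X^*(z)=y,\ X^*(z')=x]\geq ch-C\xi .
\]
This holds for every edge of $\mathcal{O}$ and every matched pair. By lemma \ref{Lemma:Cancel}, the right-hand side cannot be positive. So $\Gap$ is at least a constant times $h$. In the first construction $h$ is proportional to $\delta$, and in the other two it is bounded below by a constant.
\end{proof}

\begin{proof}[\textbf{Proof of corollary \ref{Corollary:Class}}]
Corollary \ref{Corollary:Tests} shows that 1 implies 3, and 3 implies 2. If 1 fails, then $G$ has a cycle, and part 2 of theorem \ref{Theorem:Lower} shows that 2 fails.
\end{proof}

\section{Examples of substitution graphs}\label{Appendix:Examples}

The statements about each graph below are applications of corollary \ref{Corollary:Class}, so they are subject to assumptions \ref{Assumption:Validity}--\ref{Assumption:Graph}.

\medskip
\textbf{Unrestricted substitution:} Standard additive models such as the multinomial logit satisfy assumption \ref{Assumption:Graph} with the complete graph. To see this, suppose that $\epsilon$ has a positive continuous density and that each difference $\epsilon_x-\epsilon_y$ has a bounded density. Shares are bounded away from zero on $\Sigma_{2\rho}$, so all differences $|u_x-u_y|$ are bounded there by some $M$. Let $J_{\{x,y\}}$ be the units with $\epsilon_w<\min\{\epsilon_x,\epsilon_y\}-M$ for every other $w$. The mass of switchers in this group is at least a fixed multiple of $|\Delta(u_x-u_y)|$. Since $P$ is Lipschitz in $u$, \eqref{Eq:Relevance} follows.

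The complete graph is 3-connected for $L\geq4$. With evenly spread scores, the worst-case gap is then of order $K^{-1/(L-1)}$. For $L=3$ the graph is a triangle, and the gap need not vanish.

\medskip
\textbf{Treatments arranged in levels:} Suppose that $L\geq4$ and that the edges join levels at most $j$ apart. For $j=1$, every block is an edge, and theorem \ref{Theorem:Upper} applies. For $j=2$, the graph is a single block, and removing the second and third levels disconnects it. So the gap need not vanish. For $j\geq3$, the graph is 3-connected, and the theorem applies again.

\medskip
\textbf{Groups of programs with a common outside option:} Suppose that programs in the same group compete with each other and with non-participation, but not with programs in other groups. Each group forms a block together with the outside option. Theorem \ref{Theorem:Upper} applies exactly when no group has two programs.

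\medskip
\textbf{Neighboring locations:} Suppose that three or more providers lie on a ring and that each competes only with its two neighbors. The graph is a cycle, and the gap need not vanish. Adding one option that competes with all of them turns the cycle into a wheel, which is 3-connected. The gap is then $O(\delta)$.

\end{document}
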